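# A Short Proof of the Mixed-Integer Linear Reformulation of Pessimistic Bilinear Bilevel Infima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pessimistic bilevel problems with bilinear objectives and linear constraints in which the leader's domain is a nonempty polytope, the follower always has an optimal solution, and the infimum is finite. Bucarey, Labbé, Muñoz, and Schmidt showed that this infimum is the attained optimal value of a mixed-integer linear problem whose optimal solutions yield leader decisions that are arbitrarily close to optimal. We give a shorter proof under the same assumptions. It keeps their homogeneous witness but replaces their KKT reformulation by one linear equation with sign-free multipliers. This removes the Frank–Wolfe theorem, the products of multipliers and binary variables, and one of two rounds of bounds. For rational data, the formulation can be built in polynomial time, and the decision problem is NP-complete on instances satisfying the assumptions.

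*2020 Mathematics Subject Classification.* 90C11, 91A65.

*Key words and phrases.* Pessimistic bilevel optimization, Mixed-integer linear optimization, Unattained infima.

## 1. Introduction

In a bilevel problem, a leader moves first and a follower answers by solving an optimization problem that depends on this move. If the answer is not unique, a pessimistic leader plans for the worst one (Wiesemann et al. 2013). This note is about the problem

$$V := \inf_{x\in X} P(x), \qquad P(x) := \sup_{y\in S(x)} x^\top Ay + a^\top x + b^\top y, \tag{1}$$

with $X=\{x\in\mathbb R^{n_x} : Hx\le k\}$ and

$$S(x) := \arg\min\{x^\top By + c^\top y : Dy\ge d-Cx,\ y\in\mathbb R^{n_y}\}.$$

The matrix $H$ has $m_x$ rows, and $C$ and $D$ have $m_y$ rows. Models of this type occur in pricing, security games, and decision-focused learning. They are hard to reformulate exactly because $P$ can jump upward where the follower is indifferent, so that $V$ need not be attained.

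We work under the same hypothesis as Bucarey et al. (2026).

**Assumption 1.1.** The polyhedron $X$ is nonempty and bounded, the follower has an optimal solution at each $x\in X$, and $V$ is a real number.

The follower's feasible sets need not be bounded, and $P(x)=+\infty$ is allowed at some points of $X$.

Under Assumption 1.1, Bucarey et al. (2026, Theorem 3.4 and Corollary 3.5) construct a mixed-integer linear problem (MILP) that attains the value $V$. Its optimal solutions give explicit leader decisions with pessimistic values arbitrarily close to $V$. For rational data it can be built in polynomial time, and deciding whether $V\le\theta$ is NP-complete.

The contribution of this note is a shorter proof of all these statements for arbitrary $C$, by means of a simpler MILP. Apart from the NP-hardness of Partition, the proof uses only LP duality, Cramer's rule, and the Bolzano–Weierstrass theorem.

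### 1.1. Related Work

The closest work is Bucarey et al. (2026), and we know of no other proof of their theorem. We take from them the description of $P$ by two dual LPs, the homogeneous witness with its interpolation argument, and the plan of linearizing the objective by first-order conditions.

For $C\ne0$, their proof first derives a mixed-integer quadratic problem, which is solvable by the theorem of Frank and Wolfe (1956). A first round of bounds turns its indicator constraints into big-$M$ constraints. The KKT conditions of the resulting problem then require a second round of bounds, which depends on the first. Since the right-hand sides now contain binary variables, products of multipliers and binaries appear and must be linearized as well.

Two observations let us avoid this chain.

- The objective becomes linear as soon as its gradient is a linear combination of tight constraints. The signs of the coefficients play no role, and neither does the reason why a constraint is tight. We can therefore attach multipliers to one fixed homogeneous system that contains neither binaries nor big-$M$ constants. No products arise, and one bound suffices.
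- Basic solutions are bounded over $X$, so an optimal point can be obtained as the limit of an infimizing sequence. No existence theorem for quadratic problems is needed.

The remaining tools have a long history. That a quadratic objective is linear on KKT points is due to Giannessi and Tomasin (1973), and Xia et al. (2020) build MILPs on this fact. Over the simplex, Gondzio and Yıldırım (2018) minimize the multiplier of the normalization constraint, as we do, and observe that the KKT conditions can be relaxed. Stationarity on the active face underlies the proof by Vavasis (1990) that quadratic programming is in NP. Our big-$M$ estimate follows Buchheim (2023).

For finite games, pessimistic values are computed from closures of best-response regions by von Stengel and Zamir (2010) and Coniglio et al. (2018). A continuous nonlinear reformulation of pessimistic problems is given by Stein and Zemkoho (2026).

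### 1.2. Additional Notation

As in Bucarey et al. (2026), let

$$h(x):=d-Cx,\qquad q(x):=B^\top x+c,\qquad u(x):=A^\top x+b.$$

We write $\mathbf 1$ for the all-ones vector, $e$ for the first unit vector, and $G_j$ for row $j$ of a matrix $G$. For a vector $p\ge0$, the binary vector $\chi(p)$ marks the positive entries of $p$.

Every feasible and bounded LP $\min\{g^\top\zeta : R\zeta\ge p\}$ has a *basic* optimal solution. Up to the order of the coordinates, this is a solution of the form

$$\zeta=(\bar R^{-1}\bar p,\,0), \tag{2}$$

where $\bar R$ is a nonsingular, possibly empty, square submatrix of $R$ and $\bar p$ is the corresponding part of $p$. Indeed, the optimal face contains a minimal face, and a minimal face is the solution set of a subsystem of $R\zeta=p$ (Schrijver 1986, Theorem 8.4). Throughout, an equation is treated as a pair of inequalities.

## 2. A Single-Level MILP Formulation for Arbitrary $C$

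We first express $P$ through linear constraints and a condition on their slacks. Let $z=(t,x,y,\lambda,\alpha,\beta)\in\mathbb R^n$, with $t\in\mathbb R$ and $\lambda,\alpha,\beta\in\mathbb R^{m_y}$. We abbreviate the homogeneous system

$$\begin{gathered}
t\ge0,\qquad Hx\le tk,\qquad r:=Dy+Cx-td\ge0,\qquad \lambda,\alpha,\beta\ge0,\\
D^\top\lambda=B^\top x+tc,\qquad D^\top(\alpha-\beta)=A^\top x+tb
\end{gathered}$$

by $Gz\ge0$, where $G\in\mathbb R^{m\times n}$. Let $Q$ be the symmetric matrix of the quadratic form

$$f(z):=t\,a^\top x+(td-Cx)^\top(\alpha-\beta)=z^\top Qz.$$

We call $z$ a *certificate* if $t=1$, $Gz\ge0$, and

$$\alpha_i>0\implies\lambda_i>0,\qquad \lambda_i>0\implies r_i=0,\qquad i=1,\dots,m_y. \tag{3}$$

Condition (3) depends only on $s=\chi(Gz)$. If $s^\alpha,s^\lambda,s^r$ denote the blocks of $s$ that belong to the rows $\alpha\ge0$, $\lambda\ge0$, and $r\ge0$, then it reads $s^\alpha\le s^\lambda\le\mathbf 1-s^r$.

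**Lemma 2.1.** *Let Assumption 1.1 hold. Every certificate $z$ satisfies $x\in X$ and $P(x)\le f(z)$. Moreover, there is a bounded set of certificates that contains, for each $x\in X$ with $P(x)<\infty$, one with leader component $x$ and $f(z)=P(x)$.*

*Proof.* With $t=1$, the rows $Hx\le tk$ say that $x\in X$. Fix such an $x$. The conditions on $(y,\lambda)$ say that this is an optimal primal-dual pair for the follower's LP, and such pairs exist. Given one, let $I=\{i:\lambda_i>0\}$. By complementary slackness,

$$S(x)=\{y' : Dy'\ge h(x),\ D_Iy'\le h(x)_I\}.$$

The conditions on $(\alpha,\beta)$ say that this pair is feasible for the dual of maximizing $u(x)^\top y'$ over this polyhedron, and $f(z)-a^\top x$ is its dual objective value. Weak duality gives $P(x)\le f(z)$. If $P(x)<\infty$, strong duality gives equality for every optimal $(\alpha,\beta)$.

Now choose $y$, $\lambda$, and $(\alpha,\beta)$ as basic optimal solutions of their LPs. Only finitely many constraint matrices occur, and all right-hand sides are affine in $x$. By (2), $z$ is the value at $x$ of one of finitely many affine maps, and these are bounded on $X$. □

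The formulation has a main point $z$, which is a limit of certificates, and a witness $\tilde z=(\tilde t,\tilde x,\dots)$, which is a multiple of a certificate. The binary vectors $\sigma$ and $s$ control their slacks. For a constant $M>0$, it is given by

$$\begin{aligned}
\min_{z,\tilde z,\nu,v,\sigma,s}\quad & v && \text{(4a)}\\
\text{s.t.}\quad & t=1,\qquad 0\le Gz\le M\sigma, && \text{(4b)}\\
& \sigma\le s\le G\tilde z\le Ms,\qquad s^\alpha\le s^\lambda\le\mathbf 1-s^r,\qquad \sigma,s\in\{0,1\}^m, && \text{(4c)}\\
& Qz=ve+G^\top\nu,\qquad -M(\mathbf 1-\sigma)\le\nu\le M(\mathbf 1-\sigma). && \text{(4d)}
\end{aligned}$$

It has $N:=2n+m+1$ continuous variables. We also allow $M=\infty$ with the convention $\infty\cdot0=0$, which turns the big-$M$ constraints into indicator constraints.

For rational data, let $\delta$ be the product of the denominators of all entries of $G$ and $Q$. Let $K$ be $\delta$ times the largest absolute value of these entries. Since $G$ has an entry equal to $1$, we have $K\ge\delta$.

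**Theorem 2.2.** *Let Assumption 1.1 hold. For all sufficiently large $M$, Problem (4) is solvable and its optimal value is $V$. If the data, including $H$ and $k$, are rational, then $M=(NK)^{N+1}$ is large enough. With this choice, (4) has polynomial encoding length and can be built in polynomial time.*

*Proof.* **Step 1: Every feasible point has $v=f(z)\ge V$.** Let $M\in(0,\infty]$, and suppose first that only (4b) and (4c) hold. Then

$$\chi(Gz)\le\sigma\le s=\chi(G\tilde z).$$

The row $t\ge0$ is positive at $z$, so (4c) gives $\tilde t\ge1$. For $0<\tau\le1$, the point

$$z_\tau:=(1-\tau)z+\tau\,\tilde z/\tilde t$$

has first coordinate $1$ and satisfies $Gz_\tau\ge0$ and $\chi(Gz_\tau)=s$. It is therefore a certificate. By Lemma 2.1, its leader component $x_\tau$ lies in $X$ and

$$V\le P(x_\tau)\le f(z_\tau). \tag{5}$$

Letting $\tau\searrow0$ shows that (4b) and (4c) alone imply $f(z)\ge V$. If (4d) holds as well, then for each $j$ one of $\nu_j$ and $G_jz$ is zero. Hence

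$$f(z)=z^\top Qz=vt+\nu^\top Gz=v.$$

**Step 2: For $M=\infty$, the value $V$ is attained.** Lemma 2.1 provides a bounded sequence of certificates $z^1,z^2,\dots$ with $f(z^\ell)\to V$. After passing to a subsequence, $\chi(Gz^\ell)$ is a constant vector $s$ and $z^\ell$ converges to a point $z$. Then $t=1$, $Gz\ge0$, $f(z)=V$, and $\sigma:=\chi(Gz)\le s$. Taking a sufficiently large multiple of $z^1$ as $\tilde z$, we satisfy (4b) and (4c).

Let $\Delta\in\mathbb R^n$ satisfy $e^\top\Delta=0$ and $G_j\Delta=0$ for all $j$ with $\sigma_j=0$. All other rows are positive at $z$, so $z+\varepsilon\Delta$ also satisfies (4b) for small $|\varepsilon|$. Step 1 gives $f(z+\varepsilon\Delta)\ge V=f(z)$, and thus $\Delta^\top Qz=0$.

As this holds for all such $\Delta$, the vector $Qz$ is a linear combination of $e$ and the vectors $G_j^\top$ with $\sigma_j=0$. This is (4d), and $v=f(z)=V$ by Step 1.

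**Step 3: A finite $M$ suffices.** Fix $\sigma$ and $s$ from Step 2. For $M=\infty$, Problem (4) is then an LP in $N$ variables, and its optimal value is $V$ by Steps 1 and 2. Take a basic optimal solution. It remains feasible for every $M$ that bounds the absolute values of the entries of $Gz$, $G\tilde z$, and $\nu$. By Step 1, it is then optimal for (4).

For rational data, multiply all constraints of this LP by $\delta$. The coefficients and right-hand sides become integers of absolute value at most $K$. By (2) and Cramer's rule, each coordinate of the basic solution is a quotient of two integers of absolute value at most $N!\,K^N\le(NK)^N$. The entries of $Gz$, $G\tilde z$, and $\nu$ are therefore at most $(NK)^{N+1}$ in absolute value. Finally, $N$ and $\log K$ are polynomial in the input length, so this number and Problem (4) can be computed in polynomial time. □

*Remark 2.3.* Problem (4) takes the place of the KKT-based MILP in Theorem 3.4 of Bucarey et al. (2026), which we do not analyze. Their intermediate Theorems 2.1 and 3.1 follow from the proof above.

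The models in those theorems use $w=\alpha-\beta$ and minimize $f(z)$ subject to $Gz\ge0$, $G\tilde z\ge0$, $t=1$, and $\tilde t\ge1$. For each $i$, they require

$$\big(\lambda_i=\tilde\lambda_i=0,\ \ w_i,\tilde w_i\le0\big)\qquad\text{or}\qquad\big(r_i=\tilde r_i=0,\ \ \tilde\lambda_i\ge1\big).$$

If $w$ and $\tilde w$ are split into positive and negative parts, every $z_\tau$ is again a certificate, so (5) gives $f(z)\ge V$. The pair $(z,\tilde z)$ from Step 2 is feasible for these models and has value $V$. For $C=0$, their objective $f(z)=a^\top x+d^\top w$ is already linear.

### 2.1. Recovery of Pessimistic Decisions

Inequality (5) also yields near-optimal leader decisions.

**Corollary 2.4.** *Let Assumption 1.1 hold, and consider a feasible point of (4) with objective value $v$. Put*

$$\Delta=\tilde z/\tilde t-z,\qquad \kappa=2|z^\top Q\Delta|+|\Delta^\top Q\Delta|.$$

*Then, for $0<\tau\le1$,*

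$$x_\tau=(1-\tau)x+\tau\,\tilde x/\tilde t\in X,\qquad P(x_\tau)\le v+\kappa\tau.$$

*In particular, if $M$ is as in Theorem 2.2 and the point is optimal, then $\tau=\eta/(\eta+\kappa)$ gives $P(x_\tau)\le V+\eta$ for every $\eta>0$.*

*Proof.* Apply (5) and $f(z_\tau)=v+2\tau z^\top Q\Delta+\tau^2\Delta^\top Q\Delta\le v+\kappa\tau$. □

### 2.2. Computational Complexity

The input of the decision problem consists of rational data for (1) and a rational threshold $\theta$. Assumption 1.1 is a promise on this input.

**Corollary 2.5.** *On instances satisfying Assumption 1.1, deciding whether $V\le\theta$ is NP-complete. It is NP-hard already for $A=B=0$.*

*Proof.* Take $M=(NK)^{N+1}$. By Theorem 2.2, $V\le\theta$ holds exactly when (4) has a feasible point with $v\le\theta$. In that case, the solution from Step 3 is such a point and has polynomial encoding length. This proves membership in NP.

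For hardness, we use a standard gadget; see Audet et al. (1997). Given a vector $\pi$ of positive integers, Partition asks whether the polytope

$$X=\{x\in[0,1]^{n_x} : 2\pi^\top x=\pi^\top\mathbf 1\}$$

contains a binary point. This problem is NP-complete (Karp 1972). Let the follower maximize $\mathbf 1^\top y$ subject to $y\le x$ and $y\le\mathbf 1-x$, and let the leader's cost be $\mathbf 1^\top y$. Then $P(x)=\sum_i\min\{x_i,1-x_i\}$, and Assumption 1.1 holds because $\tfrac12\mathbf 1\in X$. Since $P$ is continuous and $X$ is compact, $V\le0$ holds exactly when $X$ contains a binary point. □

### 2.3. Example: An Unattained Infimum

Let $X=[0,1]$, let the follower minimize $xy$ over $y\in[0,1]$, and let the leader's cost be $x+y$. Then $P(0)=1$ and $P(x)=x$ for $x>0$, so $V=0$ is not attained.

With $D=(1,-1)^\top$ and $d=(0,-1)^\top$, we have $f(z)=t(x-\alpha_2+\beta_2)$. In the order $(t,x,y,\lambda,\alpha,\beta)$, take

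$$z=\big(1,0,0,(0,0),(1,0),(0,0)\big),\qquad \tilde z=\big(2,1,0,(1,0),(2,0),(0,0)\big),$$

together with $\sigma=\chi(Gz)$, $s=\chi(G\tilde z)$, and $M=2$. The main point is not a certificate, since $\alpha_1>0=\lambda_1$. Constraint (4d) holds with $v=0$ and with multipliers $\tfrac12$, $-\tfrac12$, and $\tfrac12$ on the tight rows $x\ge0$, $\alpha_2\ge0$, and $\beta_2\ge0$. Corollary 2.4 yields $x_\tau=\tau/2$, whose pessimistic value $\tau/2$ tends to $V$.

A negative multiplier cannot be avoided here. Increasing $\alpha_1$ and $\alpha_2$ by the same amount preserves $Gz\ge0$ and $t=1$ but decreases $f$. It is thus essential that the multipliers in (4d) are free in sign.

**Declaration of AI Use.** This note was written by an AI system.
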